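# WHY ARE BAYES RULES CONSISTENT ON THE AVERAGE?

Claude

*Autonomous unpublished manuscript*

Suppose that $X_1,X_2,\ldots$ are drawn independently from a distribution $P_0$ having density $p_0$ relative to a $\sigma$-finite measure $\lambda$. A prior $\mu$ is placed on distributions $P$ with densities $p$, where $p(x)$ is jointly measurable in $(P,x)$. After $n$ observations, the posterior has density

$$W_n(P)=\frac{\prod_{i=1}^n p(X_i)}{m_n},\qquad m_n=\int\prod_{i=1}^n p(X_i)\,d\mu,$$

relative to the prior, with $W_0=m_0=1$. The Bayes estimate of the density is $\hat p_n(x)=\int p(x)W_n(P)\,d\mu$. We measure its error by

$$D_n=D(P_0\|\hat P_n),\qquad\text{where}\quad D(P_0\|P)=\int p_0\log(p_0/p)\,d\lambda .$$

Logarithms are natural. Expectations and almost sure statements refer to sampling from $P_0$. Our only hypothesis on the prior is

$$\mu\{P: D(P_0\|P)<\varepsilon\}>0\quad\text{for every }\varepsilon>0. \tag{1}$$

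## 1. The Problem.

Barron [1] asked whether (1) forces $D_n$ to tend to zero, in expectation or almost surely. The main result of his paper, comprising its Lemmas 1 and 2, is that the expectation tends to zero on the average. (Its other lemmas are stated there without proof and are not treated here.)

Our purpose is to give a simpler proof of this result under the same hypothesis. The essential bound uses two facts: the posterior has total mass one, and $\log w\le w$. As a separate matter, we give an example showing that the averaging cannot be removed.

## 2. Consistency on the Average.

**Theorem 1** (Barron [1])**:** *Assume (1). Then*

$$\lim_{n\to\infty}\frac1n\sum_{k=1}^n E\,D_k=0, \tag{2}$$

*and*

$$\liminf_{n\to\infty}E\,D_n=0,\qquad \liminf_{n\to\infty}D_n=0\ \text{ almost surely}. \tag{3}$$

*Furthermore, the averaged estimate $\tilde p_n=(1/n)\sum_{k=1}^n\hat p_k$ satisfies*

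$$\lim_{n\to\infty}E\,D(P_0\|\tilde P_n)=0. \tag{4}$$

The reason is that the cumulative risk of the Bayes rule exceeds that of a fixed guess $P$ by exactly $E\log W_n(P)$. A large excess over every $P$ in a set of positive prior probability would give that set an expected posterior probability greater than one.

The proof in [1], which Martin and Hong [2, Proposition 1] also follow, works with the divergence between $P_0^n$ and a mixture of product measures. It restricts the mixture to a neighborhood of $P_0$, renormalizes it, and applies convexity of the divergence. The chain rule then leads back to the estimators. Other arguments bound the mixture through a Laplace transform, as in Haussler and Opper [3]. Others again track the relative entropy between a comparison distribution and the current weights, as in Kivinen and Warmuth [4].

Each of these arguments needs a convexity inequality on the space of distributions. The proof of (2) below needs no such inequality, no auxiliary prior, and no divergence between joint distributions. We compare the Bayes rule with one $P$ at a time, and the only operation performed over the prior is to integrate a bound that is linear in $W_n$.

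Two ingredients are borrowed. The telescoping product with which the proof begins is the identity behind the chain rule in [1]. Comparison with a single $P$ is the classical argument for discrete priors, where $W_n(P)\le1/\mu\{P\}$; see Solomonoff [5]. The observation made here is that $\int W_n\,d\mu=1$ does the same job when the prior has no atoms.

## 3. Inconsistency Along a Subsequence.

Theorem 1 leaves room for large errors at a set of sample sizes of density zero. Every infinite set of this kind is realized by some prior.

**Theorem 2:** *Let $n_1<n_2<\cdots$ be positive integers with $n_j/j\to\infty$. There exist a sample space, a distribution $P_0$, and a countably supported prior satisfying (1), such that almost surely*

$$D_{n_j}\to\infty\qquad\text{and}\qquad\int|p_0-\hat p_{n_j}|\,d\lambda\to2 .$$

*Conversely, if (1) holds and $D_{n_j}\to\infty$ almost surely along a fixed increasing sequence, then $n_j/j\to\infty$.*

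Thus (1) does not even imply that $D_n\to0$ in probability, and both of Barron's questions have a negative answer.

The closest earlier example I know is that of Barron, Schervish, and Wasserman [6], recently analyzed by Bariletto and Walker [7]. It shows that under (1) the posterior can fail to concentrate in Hellinger neighborhoods of $P_0$. This alone does not decide the behavior of the posterior mean, since densities far from $p_0$ can average to one close to $p_0$.

From that example we take the device of setting rough densities against a thinly weighted family that secures (1). We choose the rough densities so that the data single out just one of them. The tool for this is polynomial interpolation over a finite field, as in Joffe's $k$-wise independent variables [8] and Shamir's secret sharing [9].

**Proof of Theorem 1.** Put $S_n=\sum_{k=0}^{n-1}E\,D_k$. Fix $\varepsilon>0$ and let $N=\{P:D(P_0\|P)<\varepsilon\}$. Since $\hat p_k(X_{k+1})=m_{k+1}/m_k$, we have $W_n(P)=\prod_{k<n}p(X_{k+1})/\hat p_k(X_{k+1})$. Hence, for $P\in N$,

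$$\log W_n(P)=\sum_{k=0}^{n-1}\left[\log\frac{p_0(X_{k+1})}{\hat p_k(X_{k+1})}-\log\frac{p_0(X_{k+1})}{p(X_{k+1})}\right]. \tag{5}$$

As $X_{k+1}$ is independent of $X_1,\ldots,X_k$, the two logarithms in the bracket have means $E\,D_k$ and $D(P_0\|P)$. Therefore

$$S_n-n\varepsilon\ \le\ E\log W_n(P)\ \le\ E\,W_n(P).$$

Integrating over $N$ gives

$$\mu(N)\,(S_n-n\varepsilon)\ \le\ E\int_N W_n\,d\mu\ \le\ 1 .$$

Since $\mu(N)>0$, we get $\limsup S_n/n\le\varepsilon$. This holds for every $\varepsilon$, and the sum in (2) lies between $0$ and $S_{n+1}$, so (2) is proved.

By Fatou's lemma and (2), $0\le E\liminf D_n\le\liminf E\,D_n=0$, which is (3). Finally, $\log\tilde p_n\ge(1/n)\sum_{k=1}^n\log\hat p_k$ pointwise. Thus $D(P_0\|\tilde P_n)\le(1/n)\sum_{k=1}^nD_k$, and (4) follows from (2). ∎

**Remark 1:** We record the routine check that these expressions are defined. The denominator $m_n$ is almost surely finite, because its integral against $\lambda^n$ is one. It is almost surely positive by Fubini's theorem, because $\mu(N)>0$ and each $P\in N$ has almost surely positive likelihood.

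For any density $q$, the negative part of $\log(p_0/q)$ is at most $q/p_0$, whose $P_0$-mean is at most one. So the first logarithm in the bracket in (5) has integrable negative part, and the second is integrable. We may therefore take expectations term by term without assuming beforehand that $S_n$ is finite. The exchange of $E$ and $\int_N$ involves only the nonnegative function $W_n$.

**Remark 2:** The method also gives the known sharper constants, although Theorem 1 does not need them. Whenever $D(P_0\|P)<\infty$, identity (5) and Jensen's inequality give $E\,W_n(P)\ge\exp\{S_n-nD(P_0\|P)\}$. Integration over the prior yields

$$S_n\le-\log\int e^{-nD(P_0\|P)}\,d\mu\le n\varepsilon+\log\frac1{\mu(N)} .$$

The first bound is of the type studied in [3], and the second is the one in [1].

**Proof of Theorem 2.** Choose primes $q_j\ge2^j(n_j+1)^2$. Let $\Omega=\prod_{j\ge1}\mathbb F_{q_j}^2$, with coordinates $(u_j,v_j)$, and let $P_0$ be the product of the uniform distributions. Adjoin a point $*$ to $\Omega$ and take $\lambda=P_0+\delta_*$.

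There are $q_j^{n_j}$ polynomials $f$ over $\mathbb F_{q_j}$ of degree less than $n_j$. For each of them, let $P_{j,f}$ have density $q_j$ on the set

$$A_{j,f}=\{x\in\Omega: v_j=f(u_j)\}$$

and density zero elsewhere. We call these distributions the $j$th family.

Set $b_j=\min_{i\ge j}\sqrt{n_i/i}$ and $c_j=e^{-jb_j}$. The sequence $b_j$ is nondecreasing and tends to infinity, with $b_j\ge1$ and $n_j\ge jb_j^2$. Consequently $\sum_i c_i<1$, and

$$t_j:=\sum_{i>j}c_i\le\sum_{i>j}e^{-ib_j}=\frac{c_j}{e^{b_j}-1}. \tag{6}$$

Define also

$$G_j=e^{-2/b_j}P_0+(1-e^{-2/b_j})\,\delta_* .$$

Up to a normalizing constant, the prior gives weight $c_j$ to $G_j$ and spreads a further weight $c_j$ evenly over the $j$th family. Condition (1) holds because $D(P_0\|G_j)=2/b_j\to0$.

Call $j$ *regular* if, among the first $n_j+1$ observations, the values of $u_j$ are distinct and no polynomial of degree less than $n_j$ passes through all the points $(u_j,v_j)$. Given distinct values of $u_j$, the first $n_j$ points determine one such polynomial, and the last point lies on it with probability $1/q_j$. So $j$ fails to be regular with probability at most

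$$\frac1{q_j}\left[\binom{n_j+1}{2}+1\right]\le2^{-j}.$$

By the Borel–Cantelli lemma, almost surely only finitely many indices are irregular. Also, almost surely all observations lie in $\Omega$, and every $P_{i,f}$ eventually has likelihood zero, since $P_0(A_{i,f})<1$. Fix a sample sequence with these properties. For large $j$, we compute prior weight times likelihood at time $n_j$.

(a) The families $i<j$ contribute nothing. The regular ones have been eliminated because $n_j\ge n_i+1$. The irregular ones have finitely many members in all, and these are eliminated once $j$ is large.

(b) For $i\ge j$, the index $i$ is regular, so exactly $q_i^{n_i-n_j}$ polynomials fit the data. Each has weight $c_iq_i^{-n_i}$ and likelihood $q_i^{n_j}$, so the $i$th family contributes $c_i$. For $i=j$, all of this comes from a single distribution $P_{j,f}$.

(c) The distribution $G_i$ contributes $c_ie^{-2n_j/b_i}$. For $i\le j$ this is at most $c_ic_j^2$, since $n_j/b_i\ge n_j/b_j\ge jb_j$. Thus the $G_i$ together contribute at most $c_j^2+t_j$.

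By (6), the posterior probability of everything other than the single $P_{j,f}$ in (b) is at most

$$\eta_j:=\frac{c_j^2+2t_j}{c_j}\le c_j+\frac2{e^{b_j}-1}\longrightarrow0 .$$

The complement $B$ of $A_{j,f}$ therefore has $\hat P_{n_j}(B)\le\eta_j$, whereas $P_0(B)=1-1/q_j$. It follows that

$$2\ge\int|p_0-\hat p_{n_j}|\,d\lambda\ge2\,(1-1/q_j-\eta_j)\longrightarrow2 .$$

The log-sum inequality on $B$ and its complement, with the bound $\log 2$ on binary entropy, gives

$$D_{n_j}\ge(1-1/q_j)\log(1/\eta_j)-\log2\longrightarrow\infty .$$

For the converse, Fatou's lemma gives $E\,D_{n_j}\to\infty$. The sum $T_j=\sum_{i\le j}E\,D_{n_i}$ then satisfies $T_j/j\to\infty$, while $T_j/n_j\to0$ by (2). Hence $n_j/j\to\infty$. ∎
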